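# Premium Tournaments Dominate the Vickrey Auction When Hazard Rates Are Bounded Below

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a two-stage auction in which the highest bidders qualify for a second-price final. Each finalist receives a premium that is quadratic in the rise of the price during the final.

Bidders are risk neutral. Their values are private, independent and lie in $[0,1]$, with hazard rates bounded below by a known positive constant above the reserve price. For every such profile of distributions, every equilibrium in which nobody bids below his value earns at least as much as the Vickrey auction with the same reserve. It earns strictly more unless the bidders are symmetric above the reserve. Such equilibria exist.

No regularity or stochastic ordering is needed. The result holds for any number of bidders, and for several identical objects with unit demand.

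**Keywords:** Tournament Auctions, Premium Auctions, Asymmetric Bidders, Overbidding.

**JEL:** C72, D44, D82.

## 1. Introduction

Anderlini and Kim (2024) show that a tournament can make bidders bid above their values, and that the seller may profit from this. Their auction beats the second-price auction when many weak bidders face one who is sufficiently strong. It loses revenue in the symmetric cases that they study. Can overbidding be induced so that the seller gains from *every* asymmetry and loses nothing under symmetry?

It can, provided that she knows an upper bound on values, normalized to one, and a lower bound $\lambda>0$ on hazard rates. Let the two highest bidders go to a second-price final that starts at the third-highest bid $X$. If the final ends at price $p$, pay both finalists $\lambda(p-X)^2/8$.

With independent private values and risk-neutral bidders who never bid below value, this auction never has a lower expected revenue than the Vickrey auction. Its revenue is strictly higher whenever the bidders' distributions differ. The rules are anonymous, so the seller need not know who is strong. The same holds with a reserve price, for distributions that differ conditional on exceeding it, and with several identical objects.

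The proofs are in the Appendix, whose items carry labels beginning with "A".

## 2. Related Literature

Revenue rankings of familiar formats under asymmetry depend on the distributions. Maskin and Riley (2000) show that either the first-price or the second-price auction can do better, and Kirkegaard (2012) gives conditions that favor the former. Propositions 5 and 7 of Anderlini and Kim (2024) show the same ambiguity for tournaments.

Paying the finalists is an old idea. The closest work is Goeree and Offerman (2004) on the Amsterdam auction, where the premium is *linear* in $p-X$. They show that it can raise revenue when weak bidders face a strong one; see also Milgrom (2004). Hu, Offerman and Zou (2011) study symmetric bidders who are not risk neutral. The first-order condition that we use is familiar from auctions in which bidders benefit from the price (Engelbrecht-Wiggans 1994, Burkart 1995, de Frutos 2000). As far as we know, the quadratic premium and the resulting general ranking are new.

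Richer mechanisms can earn more than ours. Deb and Pai (2017) obtain optimal discrimination from anonymous rules tailored to the distributions. Caillaud and Robert (2005) and Brooks (2013) let an ignorant seller reach or approach the optimal revenue by having bidders name prices for, or report beliefs about, one another. Our question is whether an ordinary bidding format can dominate Vickrey's. This is a prior-by-prior comparison, unlike the approximation guarantees for truthful auctions in Fu et al. (2015) and Guruganesh et al. (2022).

## 3. Setup

### 3.1. General

There are $n$ risk-neutral bidders and $K$ identical objects, with $1\le K<n$. Each bidder wants one object. We write $m=K+1$. The leading case is $K=1$.

Fix a reserve price $r\in[0,1)$ and a number $\lambda>0$. Values $v_i\in[0,1]$ are private and independent. The distribution $F_i$ has a density $f_i$, and the top of its support is $\bar v_i>r$. We assume throughout that
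$$f_i(v)\ \ge\ \lambda\,[1-F_i(v)]\qquad\text{for every } i \text{ and almost every } v\in(r,1). \tag{1}$$
The bidders know the distributions. The seller needs to know only $\lambda$ and the bound on values.

Any continuous positive densities on intervals $[0,\bar v_i]$ satisfy (1) for some $\lambda$. After rescaling, this covers every environment in Anderlini and Kim (2024).

Bidders are *symmetric above $r$* if the distribution of $v_i$ conditional on $v_i>r$ is the same for all $i$.

### 3.2. The Vickrey Benchmark

Let $v_{(m)}$ be the $m$-th highest value. With truthful bids, the Vickrey (1961) auction serves the $K$ highest values, omitting those below $r$, at the price $\max\{r,v_{(m)}\}$. Its expected revenue is $R^V$. The expected total value of its winners is $W^V$.

### 3.3. The Premium Tournament

Fix $\varepsilon>0$. In the first stage each bidder submits a sealed bid $d_i\in[0,1]$. If at most $K$ bids reach $r$, those bidders buy at $r$ and the auction ends.

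Otherwise the $m$ highest bidders become *finalists*, with ties broken by a publicly drawn priority order. The eliminated bidders and their bids are announced. The *base price* $X$ is the larger of $r$ and the highest eliminated bid, and is $r$ if nobody is eliminated.

In the second stage each finalist submits a fresh sealed bid $b_i\in[X,1]$. The lowest bidder loses, with ties broken uniformly at random. The other $K$ finalists each buy an object at the lowest bid $p$. Every finalist, including the loser, receives
$$\frac{\varepsilon}{2}\,(p-X)^2. \tag{2}$$
We write $R$ for expected revenue *net of premia*, and $W$ for the expected total value of the winners.

An *equilibrium* is a Bayesian Nash equilibrium, possibly mixed, in which almost surely nobody bids below his value at either stage. Raising such a bid to one's value never hurts, so this is the usual exclusion of weakly dominated play. We do not assume that strategies are symmetric, monotone or differentiable.

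## 4. Results

### 4.1. Equilibrium

**Proposition 1 (Existence).** *Assume (1) and $0<\varepsilon\le\lambda/4$. There is an equilibrium in which everyone bids his value in the first stage. It can be chosen so that play in every final, on or off the path, is a Bayesian equilibrium given beliefs that obey Bayes' rule where it applies.*

This equilibrium always sells as many objects as the Vickrey auction.

### 4.2. Revenue Dominance

**Theorem 1 (Dominance over the Vickrey Auction).** *Assume (1) and $0<\varepsilon\le\lambda/4$. In every equilibrium of the premium tournament,*
$$R\ \ge\ R^V,$$
*and the inequality is strict unless the bidders are symmetric above $r$. If first-stage bids are truthful, then also*
$$R-R^V\ \ge\ K\,(W^V-W). \tag{3}$$

In particular, the tournament improves on the Vickrey auction with the best common reserve whenever (1) holds at that reserve and the bidders are asymmetric above it. By (3), the seller gains at least as much as misallocation costs.

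The idea is simplest with two finalists. Let $t$ be the rise of the price above $X$, and let $\ell_i(t)$ be the hazard rate of $i$'s *bid*. Bidder 1 weighs the marginal premium $\varepsilon t$ against the risk of winning at a loss, so he overbids by $\varepsilon t/\ell_2$. He becomes the loser at rate $\ell_1$. Hence the excess of the price over the loser's value accumulates in expectation at the rate
$$\varepsilon t\left(\frac{\ell_1}{\ell_2}+\frac{\ell_2}{\ell_1}\right),$$
while the two premia accumulate at the rate $2\varepsilon t$. The first rate is never smaller than the second. Net revenue therefore covers the loser's expected value, which is at least the Vickrey price.

This accounting fails if all bids lie well above $X$, because the premium then accrues over a range in which nobody drops out. It also fails to give the comparison if finalists with values below $X$ bid just to collect the premium. Lemma A.2 shows that the quadratic shape (2), with $\varepsilon\le\lambda/4$, excludes both possibilities.

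### 4.3. The Size of the Gain

**Proposition 2 (A Gain of One Third).** *Let $n=2$, $K=1$, $r=0$ and $\varepsilon=\lambda/4$. For every $\delta>0$ there are distributions satisfying (1) and an equilibrium with $R>(4/3-\delta)R^V$.*

We do not claim that the premium tournament is optimal, or that it beats the tournament of Anderlini and Kim in the environments that favor theirs.

### 4.4. Limits of the Result

The constant in Theorem 1 cannot be increased.

**Proposition 3 (Sharp Threshold).** *Let $n=2$, $K=1$, $r=0$ and $F_1(v)=F_2(v)=1-(1-v)^\lambda$, so that (1) holds. If $\varepsilon>\lambda/4$, equilibria exist and all of them have $R<R^V$.*

**Remark 1 (Dominant Strategies Cannot Do It).** Take a dominant-strategy, ex-post individually rational mechanism that always sells as many objects as the Vickrey auction. Suppose that it earns at least $R^V$ when every $F_i(v)=1-(1-v)^\lambda$. This distribution has a strictly increasing virtual value. By Myerson's (1981) formula, the mechanism must almost everywhere allocate as the Vickrey auction does and leave no rent to zero values. It therefore earns exactly $R^V$ for all distributions with densities.

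## Appendix

### Preliminaries

We first study the second stage alone, measuring values, bids and prices from $X$. A *final* has $m\ge2$ bidders with independent, bounded, atomless values $v_i\le c$, where $c=1-X\in[0,1]$. Values may be negative, and bids lie in $[0,c]$. An equilibrium of a final is a Bayesian Nash equilibrium with $b_i\ge v_i$ almost surely.

Given the strategies, put
$$S_i(t)=P(b_i>t),\qquad Q_i=\prod_{j\ne i}S_j,\qquad G_i=1-Q_i,\qquad \beta=\min_i\,\max\operatorname{supp}b_i .$$
Thus $G_i$ is the distribution of the lowest rival bid, and $\beta$ is the top of the support of $p$.

Let $u_i(v,t)$ be the payoff of type $v$ from the bid $t$, and let $U_i(v)=\sup_t u_i(v,t)$. The function $U_i$ is continuous and non-decreasing. Define
$$w_i(v,t)=\int_{[0,t]}(v-s)\,dG_i(s)+\varepsilon\int_0^t s\,Q_i(s)\,ds .$$
The right and left limits of $u_i(v,\cdot)$ at $t$ are $w_i(v,t)$ and $w_i(v,t-)$. So $w_i(v,t)\le U_i(v)$ for $t<c$, and $w_i(v,t-)\le U_i(v)$ for $t>0$.

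Suppose that $\beta>0$. If the support of $b_i$ extends beyond $\beta$, then some rival never bids above $\beta$. Consequently
$$u_i(v,b)\le w_i(v,\beta-)\qquad\text{if } v<\beta\le b \text{ and } b\in\operatorname{supp}b_i, \tag{A.1}$$
with strict inequality if $G_i$ has an atom at $\beta$.

For $t\in[0,\beta)$, let $\phi_i(t)$ be the essential infimum of $v_i$ on the event $\{b_i>t\}$. This function is non-decreasing and right-continuous. Call $i$ *active at $t$* if $P(t<b_i<t+\delta)>0$ for all $\delta>0$.

**Lemma A.1 (Shape of Equilibrium).** *For any $\varepsilon>0$, an equilibrium of a final with $\beta>0$ has the following properties.*

*(a) For $t\in[0,\beta)$, the events $\{b_i>t\}$ and $\{v_i>\phi_i(t)\}$ agree almost surely. If $i$ is active at $t$, then $\phi_i(t)\le t$ and $U_i(\phi_i(t))=w_i(\phi_i(t),t)$.*

*(b) There is $a\in[0,\beta]$ such that nobody bids in $(0,a)$, and at least two bidders are active at each $t\in[a,\beta)$.*

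*(c) Each $S_i$ is locally Lipschitz on $(0,\beta)$. Put $\ell_i=-S_i'/S_i$ and $L_i=\sum_{j\ne i}\ell_j$. For almost every $t\in(0,\beta)$,*
$$\partial_t w_i(v,t)=Q_i(t)\,[\varepsilon t-(t-v)L_i(t)], \tag{A.2}$$
$$(t-\phi_i(t))\,L_i(t)=\varepsilon t\ \text{ if } i \text{ is active},\qquad \ell_i(t)=0\ \text{ otherwise}. \tag{A.3}$$

*(d) Some bidder $i$ has $P(b_i\ge\beta)\le P(v_i\ge\beta)$.*

**Proof.** We take the four parts in order.

*Step 1: Sorting.* Let $b<b'$, with $b<\beta$, be optimal for $v$ and $v'$ respectively. Suppose that $v>v'$. Adding the two incentive constraints shows that the two bids win with equal probability, so $G_i$ has no mass on $[b,b']$. But then $b'$ earns a strictly larger premium at no cost, a contradiction. Hence $v\le v'$. Since values are atomless, the first claim of (a) follows.

If $i$ is active at $t$, there are optimal pairs $(v^k,b^k)$ with $v^k\le b^k$, $b^k>t$ and $b^k\to t$. By sorting and right-continuity we can take $v^k\to\phi_i(t)$. Passing to the limit gives the rest of (a).

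*Step 2: No gaps.* Suppose that $j$ has an atom at $t\in(0,\beta)$. Every type $v<t$ of any other bidder strictly prefers a slightly lower bid to $t$, and the type $v=t$ has probability zero. So at most one bidder has an atom at $t$.

If $G_i$ is constant on an open subinterval of $(0,\beta)$, then $i$'s payoff strictly increases there, and he does not bid in it. Hence any such interval that carries bids carries those of at least two bidders.

Let $a$ be the largest number in $[0,\beta]$ such that $(0,a)$ carries no bids. An open subinterval of $(a,\beta)$ without bids would extend downward to an interval $(s,s')$ without bids, where $s>0$ lies in the support of some $b_i$. Take $i$ to be the bidder with an atom at $s$, if there is one. Then $G_i$ is continuous at $s$. As a limit of optimal bids, $s$ is therefore optimal for some type of $i$. Yet that type's payoff strictly increases on $[s,s')$. This contradiction shows that every open subinterval of $(a,\beta)$ carries bids of two bidders. There are finitely many bidders, so (b) follows.

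*Step 3: Smoothness.* For $t\in(0,\beta)$ and small $\delta>0$,
$$w_i(t,t+\delta)-w_i(t,t)\ \ge\ \delta\,\big[\varepsilon t\,Q_i(t+\delta)-G_i(t+\delta)+G_i(t)\big]\ >\ 0 .$$
So $U_i(t)>w_i(t,t)$. Moreover, $w_i$ is jointly continuous at $(t,t)$, even if $G_i$ has an atom at $t$.

Fix a compact interval $I\subset(0,\beta)$. By (a) and compactness, there is $\eta>0$ such that $t-\phi_i(t)\ge2\eta$ whenever $i$ is active at $t\in I$. For such $i$ and $t$, and for $s\in I\cap[t-\eta,t)$, the inequality $w_i(\phi_i(t),t)\ge w_i(\phi_i(t),s)$ gives
$$\eta\,[Q_i(s)-Q_i(t)]\le\varepsilon\,(t-s).$$
Every $j$ has an active rival $i$ at each $t\in[a,\beta)$, and
$$Q_i(s)-Q_i(t)\ge[S_j(s)-S_j(t)]\prod_{l\ne i,j}S_l(t).$$
The product is bounded away from zero on $I$, and $S_j$ is constant on $(0,a)$. So $S_j$ is Lipschitz on $I$. Differentiation gives (A.2). The first-order condition implied by (a) gives (A.3) for active bidders. For an inactive bidder, $S_i$ is constant just to the right of $t$.

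*Step 4: The top.* Part (d) is immediate if some $P(b_i\ge\beta)$ is zero. Otherwise, a bidder $j$ whose support ends at $\beta$ has an atom there, and so does $G_i$ for each $i\ne j$. By (A.1), types of $i$ below $\beta$ do not bid $\beta$ or more. ∎

The next two lemmas assume
$$0<\varepsilon\le\lambda/4\qquad\text{and}\qquad P(v_i>t)\le e^{-\lambda t}P(v_i>0)\quad\text{for all } i \text{ and } t\ge0. \tag{A.4}$$

**Lemma A.2 (No Speculation).** *Under (A.4), an equilibrium of a final with $\beta>0$ has $a=0$, and $\{b_i>0\}=\{v_i>0\}$ almost surely for every $i$. Also, $L_i\ge\varepsilon$ almost everywhere on $(0,\beta)$.*

**Proof.** With the convention $\ln0=-\infty$, define
$$z_i(t)=\max\Big\{0,\ \ln\frac{P(v_i>0)}{S_i(t)}\Big\}.$$
Then $z_i'\le\ell_i$ almost everywhere. Since $S_i(0)\ge P(v_i>0)$, we have $z_i(t)\le\ln[S_i(0)/S_i(t)]$. Lemma A.1(a) and (A.4) give $\phi_i\le z_i/\lambda$.

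*Step 1: For every $t\in(0,\beta)$,*
$$\max_i z_i(t)\ \ge\ 2\varepsilon t. \tag{A.5}$$

Suppose that (A.5) fails at $t_0$. As long as it fails, every $\phi_i(t)\le2\varepsilon t/\lambda\le t/2$. Below $a$ all hazard rates vanish. Above $a$, each $j$ has an active rival $i$, so (A.3) gives $\ell_j\le L_i\le2\varepsilon$.

Thus each $2\varepsilon t-z_j(t)$ is non-decreasing while (A.5) fails, and the failure persists on $[t_0,\beta)$. For every $j$ we obtain both $S_j(\beta-)>0$ and $S_j(\beta-)\ge e^{-2\varepsilon\beta}P(v_j>0)$. Hence
$$P(b_j\ge\beta)\ >\ e^{-\lambda\beta}P(v_j>0)\ \ge\ P(v_j\ge\beta)\qquad\text{for all } j,$$
which contradicts Lemma A.1(d). This proves (A.5). All the $z_i$ vanish on $(0,a)$, so $a=0$.

*Step 2: $\phi_i(0)\ge0$ for every $i$.*

Suppose not. Among the bidders with $\phi_i(0)<0$, let bidder 1 have the smallest essential infimum $\tau$ of positive bids.

Suppose first that $\tau=0$. Then bidder 1 is active along a sequence $t\downarrow0$, on which $\phi_1(t)\le-\kappa$ for some $\kappa>0$. Along this sequence $z_1(t)=0$. The inequality $w_1(\phi_1(t),t)\ge w_1(\phi_1(t),0)$ gives
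$$\kappa\,[Q_1(0)-Q_1(t)]\le\varepsilon t^2/2 .$$
So $z_j(t)\le\ln[Q_1(0)/Q_1(t)]=O(t^2)$ for all $j\ne1$. This contradicts (A.5).

Suppose next that $\tau>0$. On $(0,\min\{\tau,\beta\})$, bidder 1 is inactive and every active bidder $i$ has $\phi_i\ge0$. By (A.3), $L_1\ge L_i\ge\varepsilon$ almost everywhere on this interval. By (A.2), $w_1(v,\cdot)$ strictly decreases there for each $v<0$.

- If $\tau<\beta$, bidder 1 is active at $\tau$, with $\phi_1(\tau)=\phi_1(0)<0$. This contradicts Lemma A.1(a).
- If $\tau\ge\beta$, negative types of bidder 1 bid at least $\beta$ with positive probability. By (A.1), such a type earns at most $w_1(v,\beta-)<w_1(v,0)\le U_1(v)$, again a contradiction.

*Step 3: Conclusion.* Step 2 and $b_i\ge v_i$ give $\{b_i>0\}=\{v_i>0\}$. By (A.3), $L_i\ge\varepsilon$ for active $i$. An inactive bidder has $L_i=\sum_j\ell_j$, which is at least the corresponding sum $L_l$ of any active bidder $l$. ∎

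**Lemma A.3 (Revenue in the Final).** *Let $v_L$ be the loser's value. Under (A.4), every equilibrium of a final satisfies*
$$E\Big[Kp-\frac{m\varepsilon}{2}p^2\Big]\ \ge\ K\,E\big[\max\{v_L,0\}\big]. \tag{A.6}$$
*If every $P(v_i>0)$ is positive, equality requires all values to have the same distribution conditional on being positive.*

**Proof.** If $\beta=0$, then $p=0$ and $v_L\le0$, so both sides vanish. This cannot happen when every $P(v_i>0)$ is positive.

Let $\beta>0$ and $S=\prod_iS_i$. By Lemma A.2, $\max\{v_L,0\}=v_L\mathbf 1_{\{p>0\}}$. On $(0,\beta)$, bidder $i$ loses at the price $t$ with density $S(t)\ell_i(t)$. His value is then almost surely $\phi_i(t)$, by sorting and because $\phi_i$ has only countably many jumps. So (A.3) gives
$$E\big[(p-v_L)\mathbf 1_{\{0<p<\beta\}}\big]=\int_0^\beta S\sum_i\ell_i\,(t-\phi_i)\,dt=\varepsilon\int_0^\beta t\,S\sum_i\frac{\ell_i}{L_i}\,dt .$$
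Also $E[p^2/2]=\int_0^\beta tS\,dt$. The left side of (A.6) minus the right side therefore equals
$$K\,E\big[(p-v_L)\mathbf 1_{\{p=\beta\}}\big]+\varepsilon\int_0^\beta t\,S\,\Big[K\sum_i\frac{\ell_i}{L_i}-m\Big]dt. \tag{A.7}$$
The first term is non-negative. Since values are atomless, it is positive if $P(p=\beta)>0$.

For the second term, write $\ell=\sum_i\ell_i$, so that $\sum_iL_i=K\ell$. By Cauchy–Schwarz,
$$\sum_i\frac{\ell_i}{L_i}=\ell\sum_i\frac1{L_i}-m\ \ge\ \frac{m^2}{K}-m=\frac mK ,$$
with equality only if all the $\ell_i$ agree. This is Nesbitt's inequality, and it proves (A.6).

Suppose that (A.7) vanishes. Then the $\ell_i$ agree almost everywhere, and they are positive because $L_i\ge\varepsilon$. By (A.3) and right-continuity, all the $\phi_i$ equal one function $\phi$. The ratios $S_i(t)/S_i(0)$ equal one continuous function $s(t)$ with $s(0)=1$. Since $P(p=\beta)=0$, we have $s(\beta-)=0$. Finally,
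$$P\big(v_i>\phi(t)\mid v_i>0\big)=s(t)\qquad\text{for all } i .$$
The conditional distributions thus share a quantile at every level in $(0,1)$, so they coincide. ∎

**Lemma A.4 (Existence in the Final).** *For any $\varepsilon>0$, a final with non-negative values has an equilibrium.*

**Proof.** We use distributional strategies (Milgrom and Weber 1985) and a limit argument in the spirit of Reny (1999). A strategy of $i$ is a probability measure on $\{(v,b):0\le v\le b\le c\}$ with the given marginal on values. These measures form a convex, weakly compact set.

For $h=1,2,\dots$, modify the final so that $i$ loses with probability $\sigma_i^h=e^{-hb_i}/\sum_je^{-hb_j}$. The price is still $p=\min_jb_j$. Payoffs are continuous, and affine in a bidder's own strategy, so there is an equilibrium $\mu^h$ (Glicksberg 1952). Along a subsequence, $\mu^h$ converges to some $\mu$, and $i$'s equilibrium payoff converges to some $\pi_i$.

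Let $\tilde u_i(v,b)$ be the payoff against $\mu_{-i}$ when $i$ loses all ties. It is left-continuous in $b$. When $b$ is not an atom of $G_i$, it is the limit of the corresponding payoffs in the modified games. Almost no value is an atom of $G_i$. Fatou's lemma therefore gives
$$\pi_i\ \ge\ E\Big[\sup_{b\in[v_i,c]}\tilde u_i(v_i,b)\Big]\ \ge\ E_\mu\big[\tilde u_i(v_i,b_i)\big]. \tag{A.8}$$

Put $C=m\varepsilon p^2/2+\sum_i(v_i-p)$. Total payoff in the modified game is $C+\sum_i\sigma_i^h(p-v_i)$. Along a convergent sequence of profiles, $\sigma_i^h\to0$ unless $i$ is a lowest bidder in the limit. By Skorokhod's representation and the reverse Fatou lemma,
$$\sum_i\pi_i\ \le\ E_\mu\Big[C+\max_{i:\,b_i=p}(p-v_i)\Big]\ \le\ E_\mu\Big[C+\sum_{i:\,b_i=p}(p-v_i)\Big]=\sum_iE_\mu\big[\tilde u_i(v_i,b_i)\big]. \tag{A.9}$$
So equality holds throughout (A.8) and (A.9).

Independent bids tie, almost surely, only at one of countably many atoms, and values avoid these points. A tie for the lowest bid thus has $v_i<p$ for all tied bidders. If such ties had positive probability, the second inequality in (A.9) would be strict. Hence they have probability zero.

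It follows that, almost surely, $u_i(v_i,b_i)=\tilde u_i(v_i,b_i)$ and $b_i$ maximizes $\tilde u_i(v_i,\cdot)$ on $[v_i,c]$. On that interval $u_i\le\tilde u_i$, and bids below $v_i$ are no better than $v_i$. So $\mu$ is an equilibrium. ∎

### Proof of Proposition 1

We return to the original units. Integrating (1) gives
$$1-F_i(x+t)\le e^{-\lambda t}\,[1-F_i(x)]\qquad\text{for } x\ge r,\ t\ge0. \tag{A.10}$$
Let everyone bid $d_i=v_i$. Beliefs about finalist $i$ are $F_i$ conditioned on $v_i>X$ if $X<\bar v_i$, and $F_i$ otherwise.

*Step 1: Finals with $X<\bar v_i$ for every finalist.* Play an equilibrium given by Lemma A.4. The equilibrium conditions define a Borel set of base prices and strategy profiles, with non-empty sections. The Jankov–von Neumann theorem (Kechris 1995, Theorem 18.1) gives a universally measurable selection from such a set, so expected payoffs are well defined.

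Measure from $X$ again. Condition (A.4) holds by (A.10). Lemma A.2, (A.2) and (A.1) give $u_i(0,b)\le0$ for every $b$ in the support of $b_i$. Thus $U_i(v_i)\le v_i$ almost surely. By (1), values come arbitrarily close to zero, so $U_i(0)\le0$.

A finalist whose value is at most $X$ therefore cannot earn a positive payoff. He earns zero by bidding $X$, and we prescribe that bid.

*Step 2: Finals with $X\ge\bar v_i$ for some finalist $i$.* These are off the path. Let each finalist bid the larger of his value and $X$. This is optimal for anyone who faces a rival certain to bid $X$.

If $i$ is the only finalist with $\bar v_i\le X$, his lowest rival bid has hazard rate at least $\lambda\ge\varepsilon$. By the calculation in (A.2), his payoff is non-increasing in his bid, so $X$ is optimal and earns zero.

*Step 3: The first stage.* If fewer than $K$ rivals reach $r$, bidder $i$ simply faces the price $r$. Otherwise his rivals' bids determine the threshold $X$ that he must pass, and the public history if he passes it. Qualifying is worth at least zero if $v_i>X$. By Steps 1 and 2, it is worth at most zero if $v_i\le X$. Bidding $v_i$ is optimal in every case. ∎

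### Proof of Theorem 1

Fix an equilibrium.

*Step 1: The weak inequality.* If there is no final, everyone with $v_i\ge r$ buys at $r$, because $d_i\ge v_i$. There are at most $K$ such bidders, so revenue is at least the Vickrey revenue.

Now condition on a public history that leads to a final. It tells us about each finalist only that $d_i>X$, or that $d_i\ge X$, according to the priority order and the reserve. So the finalists' pairs $(v_i,d_i)$ remain independent, and their values remain atomless.

Since $d_i\ge v_i$, the conditioning event contains $\{v_i>X\}$. Above $X$, the posterior is therefore proportional to the prior, and (A.4) follows from (A.10). At almost every such history, play is an equilibrium of the final. By Lemma A.3, conditional net revenue is at least $K\,E[\max\{X,v_L\}]$.

Eliminated bidders have values at most $X$. If $v_{(m)}>X$, the finalists therefore hold the $m$ highest values, and $v_L\ge v_{(m)}$. In all cases
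$$\max\{X,v_L\}\ \ge\ \max\{r,v_{(m)}\}. \tag{A.11}$$
Realized Vickrey revenue is at most $K$ times the right side. Taking expectations gives $R\ge R^V$.

*Step 2: Strictness.* Call two bidders *unlike* if their distributions conditional on exceeding $r$ differ, and suppose that some pair is unlike. By continuity there is $x_0\in(r,\min_i\bar v_i)$ such that unlike bidders also differ conditional on exceeding any $x\in[r,x_0]$. By (1), each value falls on either side of $x_0$ with positive probability. Let $A$ be the set of bidders with $d_i\ge x_0$ almost surely.

*Case 1: $|A|<m$ or $n=m$.* Choose a set $T\supseteq A$ of $m$ bidders that contains an unlike pair. With positive probability, all members of $T$ have values above $x_0$ and all other bidders bid below $x_0$. The finalists are then $T$, and $X<x_0$. At these histories (A.6) is strict.

*Case 2: $|A|\ge m$ and $n>m$.* Choose $m$ members of $A$ and one further bidder $j$. With positive probability, $v_j>x_0$ and all other values are below $x_0$. At least $m+1$ first-stage bids then reach $x_0$. Hence $X\ge x_0>\max\{r,v_{(m)}\}$, and (A.11) is strict.

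In both cases $R>R^V$.

*Step 3: Inequality (3).* With truthful first-stage bids, the two auctions agree when there is no final. When there is one, the finalists hold the $m$ highest values, and the surplus lost is $v_L-v_{(m)}$. By Step 1, the expected revenue gain is at least $K$ times the expected loss. ∎

### Proof of Proposition 2

Fix $\gamma\ge\lambda$. Take independent bids with $S_1(t)=(1-t)^\lambda$ and $S_2(t)=(1-t)^\gamma$. Define values by $v_i=\phi_i(b_i)$, where
$$\phi_1(t)=t-\frac{\lambda}{4\gamma}\,t(1-t),\qquad \phi_2(t)=t-\frac14\,t(1-t).$$
We have $3/4\le\phi_i'(t)\le1+t$. So the hazard rate of $v_i$ is $\ell_i/\phi_i'\ge\lambda/(1-t^2)\ge\lambda$, and (1) holds.

These functions satisfy (A.3). Hence (A.2) becomes $\partial_tw_i(v,t)=Q_iL_i\,[v-\phi_i(t)]$, and the bid $\phi_i^{-1}(v)\ge v$ is optimal. Both bidders always reach the final, so this is an equilibrium. Direct integration gives
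$$R=\frac1{\lambda+\gamma+1}-\frac{\lambda}{2(\lambda+\gamma+1)(\lambda+\gamma+2)},\qquad R^V\le E[v_2]=\frac1{\gamma+1}-\frac{\gamma}{4(\gamma+1)(\gamma+2)} .$$
As $\gamma\to\infty$, $R/E[v_2]\to4/3$. ∎

### Proof of Proposition 3

Both bidders always reach the final, with $X=0$. Lemma A.4 gives existence. Fix any equilibrium and condition on the priority order. Values are positive, so $\beta>0$ and Lemma A.1 applies.

Suppose that $a=0$. Then both bidders are active on $[0,\beta)$, and $0\le\phi_i(t)\le t$. Put
$$z_i=-\ln S_i=-\lambda\ln(1-\phi_i),\qquad y=\liminf_{t\downarrow0}\ \min_i\frac{\phi_i(t)}{t}\in[0,1].$$
For any $y'<y$, (A.3) gives $z_i'\ge\varepsilon/(1-y')$ for both bidders and almost all small $t$. Since $z_i(0)=0$ and $z_i(t)=\lambda\phi_i(t)+O(t^2)$, it follows that $\lambda y\ge\varepsilon/(1-y')$. Letting $y'\uparrow y$ yields $\varepsilon\le\lambda y(1-y)\le\lambda/4$, a contradiction.

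Hence $a>0$, and $U_i(0)\ge w_i(0,a-)=\varepsilon a^2/2>0$. By Myerson's (1981) formula, revenue equals the winner's expected virtual value minus $U_1(0)+U_2(0)$. The virtual value $v-(1-v)/\lambda$ is increasing and the object is always sold, so the first term is at most $R^V$. Therefore $R<R^V$. ∎
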